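\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\call}{\mathcal{L}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}

\title{One Virtual State for Each Missing Direction: Low-Order Estimation from
Interval Exciting Vector Regressors, for Almost Every Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much excitation is supplied by one virtual state of the regressor generator of Bobtsov, Yi, Ortega and Astolfi in a regression with $q$ parameters. For every bounded, exogenous, interval exciting regressor, and for almost every value of a scalar tuning parameter, a pumping-and-damping generator with $m<q$ virtual states removes exactly the $m$ slowest modes of the noise-free gradient estimator. That is, the singular values of the error transition matrix shift by $m$ places, up to a factor polynomial in time. Hence $(m+1)(q+m)$ bounded states give exponential convergence when persistent excitation is missing in at most $m$ directions, which may be unknown and may move arbitrarily. This generator can amplify noise exponentially, and we give a variant that amplifies it at most polynomially. Among estimators with $C^1$ dynamics the number of states is optimal up to a constant factor, while a single tuning that works for all such regressors needs at least $q^2/4$ states, even for $m=1$.
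\end{abstract}

\section{Introduction}
\label{sec1}

The gradient estimator for a linear regression equation (LRE) with $q$ parameters has only $q$ states, but its uniform exponential convergence requires {\em persistent excitation} (PE) \cite{SASBOD}. Several estimators need only {\em interval excitation} (IE). They include concurrent learning \cite{CHOetal} and the schemes of \cite{KORetal,WANetal,ORTROMARA}, which rely on dynamic regressor extension and mixing (DREM). All of them store a number of entries of order $q^2$, even when a single direction lacks excitation. Regressors that are PE only on a fixed subspace have been studied in \cite{CAOetal,MEJBRO}, where the parameters are recovered along that subspace.

Bobtsov, Yi, Ortega and Astolfi \cite{BOBetal} proposed to retain the excitation of a {\em scalar} regressor in a generator, built on a virtual system in which the parameter is joined by one additional state. We call the latter a {\em virtual state}. Korotina {\em et al.} \cite{KORetal} then found a choice of the free signals of the generator that, after DREM, turns IE into PE. The last section of \cite{BOBetal} observes that the generator also exists for vector LREs, still with one virtual state, and sets that case aside. This raises a question that seems not to have been asked: {\em what is one virtual state worth when there are $q$ parameters?}

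We show that it is worth one direction of excitation. Our results, for bounded regressors that do not depend on the estimator, are as follows.
\begin{itemize}
\item[-] A bounded generator with $m$ virtual states can deliver PE only if the original regressor misses at most $m$ directions.
\item[-] Under IE, without noise, and for almost every value of one tuning parameter, an explicit choice of the free signals removes exactly the $m$ slowest modes of the gradient estimator. If at most $m$ directions are missing, the estimate converges exponentially from the prescribed initial state of the generator, however these directions move. For $m=1$ the whole scheme has $2q+2$ states.
\item[-] Any estimator with $C^1$ dynamics needs a number of states of order $mq$ to do this. It needs order $q^2$ if no exceptional tunings are allowed.
\end{itemize}

The design uses the pumping-and-damping principle of \cite{YIetal,BOBetal} in a matrix form related to Oja's subspace flow \cite{OJA}. Such flows, and continuous QR factorizations, are used in observers that correct only the dominant modes \cite{BONSEP,FRAZHU,TRAetal,TSUOHK}. The convergence results for those observers require the output to keep seeing the dominant modes, which is precisely what fails without PE. Our generator tracks these modes {\em and} produces an exact measurement of them, and its analysis needs neither a spectral gap nor Lyapunov regularity. The idea that a generic starting matrix captures a dominant subspace is taken from randomized linear algebra \cite{HMT}.

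Section \ref{sec2} defines the excitation conditions. Section \ref{sec3} presents the vector generator and its limitation. Section \ref{sec4} contains the main result and the study of noise. Lower bounds are proved in Section \ref{sec5}, examples are given in Section \ref{sec6}, and Section \ref{sec7} concludes.\\

\noindent{\bf Notation.} $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $e_i$ is the $i$-th unit vector. A {\em frame} is a $q\times m$ matrix with orthonormal columns. The constants $C,c>0$ and $p\ge0$ may change from line to line. They may depend on the regressor and the tuning, but not on time, the parameter, its initial estimate or the noise.

\section{Gradient Estimation with Missing Directions}
\label{sec2}

Consider the LRE
\begin{equation}\label{lre}
w=\psi^\top\theta,
\end{equation}
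where $\theta\in\rea^q$ is constant and unknown, and $w(t)\in\rea$ and $\psi(t)\in\rea^q$ are available. Throughout, $\psi$ is a fixed Lebesgue measurable signal with a known bound $|\psi(t)|\le\bar\psi$.

\subsection{Excitation conditions}

\begin{definition}
Let $\mathcal G(s,t):=\int_s^t\psi\psi^\top d\tau$ and $0\le m<q$. The regressor is IE if $\mathcal G(0,t_c)>0$ for some $t_c$. It is {\em PE up to $m$ directions}, written PE$_m$, if there are $T,\delta>0$ such that
$$
\sigma_{q-m}\big(\mathcal G(t,t+T)\big)\ge\delta,\qquad\forall t\ge0 .
$$
\end{definition}

Thus PE$_0$ is PE, a term that we also use for matrix regressors with $q$ rows. In contrast with the partial PE of \cite{CAOetal}, the missing directions may differ from one window to the next.

\subsection{Modes of the gradient estimator}

For $\gamma>0$, the error $\tilde\theta:=\hat\theta-\theta$ of the estimator
\begin{equation}\label{gra}
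\dot{\hat\theta}=\gamma\psi(w-\psi^\top\hat\theta)
\end{equation}
is $\Gamma(t)\tilde\theta(0)$, where $\dot\Gamma=-\gamma\psi\psi^\top\Gamma$ and $\Gamma(0)=I$. Put $\Gamma(t,s):=\Gamma(t)\Gamma^{-1}(s)$ and $\ell:=\gamma\bar\psi^2$. Then
\begin{equation}\label{gam}
e^{-\ell(t-s)}|x|\le|\Gamma(t,s)x|\le|x|,\qquad t\ge s .
\end{equation}
In particular $\Gamma^\top\Gamma$ decreases to a limit $Q\ge0$. We refer to the functions $\sigma_i(\Gamma(t))$ as the {\em modes} of \eqref{gra}. The slowest is $\sigma_1$, and $\rank Q$ is the number of modes that do not tend to zero.

\begin{proposition}\label{pro1}
If $\psi$ is PE$_m$, then
$$
\sigma_{m+1}(\Gamma(t))\le e^{-\rho(t-T)},\qquad
\rho:=\frac{\gamma\delta}{(m+1)T(1+\ell T)^2}.
$$
\end{proposition}

\begin{proof}
Let $x$ be a unit vector in the span of the first $q-m$ eigenvectors of $\mathcal G(t,t+T)$, and let $y(s):=\psi^\top(s)\Gamma(s,t)x$. As in the classical proof for PE,
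$$
\psi^\top(s)x=y(s)+\gamma\psi^\top(s)\int_t^s\psi y\,d\tau .
$$
Taking norms in $\call_2[t,t+T]$ gives $\sqrt\delta\le(1+\ell T)\|y\|_2$. Therefore
$$
|\Gamma(t+T,t)x|^2=1-2\gamma\|y\|_2^2\le e^{-2(m+1)\rho T}.
$$
By the min-max principle and \eqref{gam}, the product $\sigma_1\cdots\sigma_{m+1}$ for the matrix $\Gamma(t+T,t)$ is at most $e^{-(m+1)\rho T}$. This product is the norm of an exterior power, so it is submultiplicative. Hence $\sigma_{m+1}(\Gamma(t))^{m+1}\le e^{-(m+1)\rho T\lfloor t/T\rfloor}$.
\end{proof}

\section{Generation of the New Vector LRE}
\label{sec3}

From now on $1\le m<q$. With $m$ virtual states $z(t)\in\rea^m$, the generator of \cite{BOBetal} reads
$$
\dot z=u_2w+u_3z,\qquad
\dot\xi=A\xi-\begin{bmatrix}u_1z\\0\end{bmatrix},\qquad
\begin{bmatrix}\dot\Phi_{11}\\ \dot\Phi_{21}\end{bmatrix}
=A\begin{bmatrix}\Phi_{11}\\ \Phi_{21}\end{bmatrix},\qquad
A:=\begin{bmatrix}0&u_1\\u_2\psi^\top&u_3\end{bmatrix}.
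$$
Here $\Phi_{11}(0)=I_q$, the other initial conditions are zero, and the signals $u_1(t)\in\rea^{q\times m}$, $u_2(t)\in\rea^m$, $u_3(t)\in\rea^{m\times m}$ are free. The vectors $\col(\theta,z)-\xi$ and $\col(\Phi_{11},\Phi_{21})\theta$ solve $\dot x=Ax$ from the same point. Writing $\xi=\col(\xi_1,\xi_2)$, we obtain the new LRE
$$
\begin{bmatrix}w-\psi^\top\xi_1\\ z-\xi_2\end{bmatrix}=\Omega^\top\theta,\qquad
\Omega:=\begin{bmatrix}\Phi_{11}^\top\psi&\Phi_{21}^\top\end{bmatrix}.
$$
The following limitation holds even if the free signals are chosen with knowledge of the future.

\begin{proposition}\label{pro2}
If $u_1,u_2,u_3$ and $\Phi_{11}$ are bounded and $\Omega$ is PE, then $\psi$ is IE and PE$_m$.
\end{proposition}

\begin{proof}
If $\psi$ is not IE, then $\psi^\top x=0$ a.e. for some $x\ne0$. It follows that $\Phi_{11}x\equiv x$ and $\Phi_{21}x\equiv0$, so $\Omega$ is not PE.

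Now let $T,\delta$ be the PE constants of $\Omega$. Fix $t$ and put $\lambda:=\sigma_{q-m}(\mathcal G(t,t+T))$. Choose a unit vector $x$ such that $\Phi_{21}(t)x=0$ and $y:=\Phi_{11}(t)x$ is orthogonal to the first $q-m-1$ eigenvectors of $\mathcal G(t,t+T)$. This is possible because only $q-1$ linear conditions are imposed. Then $\int_t^{t+T}(\psi^\top y)^2ds\le C\lambda$. The vector $d(s):=\col(\Phi_{11}(s)x-y,\Phi_{21}(s)x)$ satisfies
$$
\dot d=Ad+\col(0,u_2\psi^\top y),\qquad d(t)=0,
$$
so $|d|\le C\sqrt\lambda$ on $[t,t+T]$. Since $\Omega^\top x=\col(\psi^\top y+\psi^\top d_1,d_2)$, we get $\delta\le C\lambda$, with $C$ independent of $t$.
\end{proof}

In the sequel we take $u_1=0$. Then $\Phi_{11}\equiv I$ and $\xi\equiv0$, so no $q\times q$ matrix is integrated. With $\mu:=\Phi_{21}^\top\in\rea^{q\times m}$ the generator reduces to
\begin{equation}\label{gen}
\dot\mu=\psi u_2^\top+\mu u_3^\top,\qquad \dot z=u_2w+u_3z,\qquad \mu(0)=0,\quad z(0)=0 .
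\end{equation}
It adds the equation $z=\mu^\top\theta$ to \eqref{lre}, and $\Omega=[\psi\ \ \mu]$.

\section{Removing the Slowest Modes}
\label{sec4}

\subsection{Three lemmas}

The first lemma lets one scalar play the role of a random matrix. For a curve $f$ in $\rea^q$ write $W_f:=[f\ \ f'\ \cdots\ f^{(m-1)}]$.

\begin{lemma}\label{lem1}
Let $f$ be real analytic on an open interval, with linearly independent components, and let $N_1,N_2,\dots$ be frames. For almost every $a$ in the interval there are $c,p$ such that
$$
|\det(N_j^\top W_f(a))|\ge cj^{-p},\qquad\forall j\ge1 .
$$
If the subspaces $\ran N_j$ converge, one can take $p=0$.
\end{lemma}

\begin{proof}
For a frame $N$, the function $g_N:=\det(N^\top W_f)$ is the Wronskian of $m$ linearly independent analytic functions. It is therefore not identically zero \cite{BOSDUM}, and its zeros are countable. Since $|g_N|$ depends only on $\ran N$, and continuously, the last claim follows.

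Fix a point $a_*$. For each $N$ some derivative of $g_N$, possibly of order zero, is nonzero at $a_*$. The set of frames is compact. Hence there are an open interval $I_*\ni a_*$, an integer $r_*\ge1$ and $c_*>0$ such that each $N$ admits an $r\le r_*$ with $|g_N^{(r)}|\ge c_*$ on all of $I_*$.

The sublevel set estimate \cite{CCW} states that if $r\ge1$ and $|g^{(r)}|\ge c_*$ on an interval, then $\{|g|\le\varepsilon\}$ has measure at most $C_r(\varepsilon/c_*)^{1/r}$ in that interval. For $r=0$ and $\varepsilon<c_*$ this set is empty. So, for large $j$, the set $\{a\in I_*:|g_{N_j}(a)|\le j^{-2r_*}\}$ has measure at most $Cj^{-2}$. By the Borel--Cantelli lemma, almost every $a\in I_*$ lies in only finitely many of these sets. It remains to discard the zeros of the $g_{N_j}$ and to cover the interval with countably many $I_*$.
\end{proof}

The second lemma is a volume argument of the kind used for subspace iteration. From now on $N_j$ denotes a frame of leading right singular vectors of $\Gamma(j)$.

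\begin{lemma}\label{lem2}
Let $L\in\rea^{q\times m}$ satisfy $|\det(N_j^\top L)|\ge cj^{-p}$ for all $j\ge1$. Let $P(t)$ be the orthogonal projector onto $(\ran\Gamma(t)L)^\perp$, and $D:=P\Gamma$. Then, for $t\ge s$ and $1\le i\le q-m$,
\begin{gather}
|D(t)y|\le|D(s)y|\le e^{\ell(t-s)}|D(t)y|,\label{dmon}\\
\sigma_{i+m}(\Gamma(t))\le\sigma_i(D(t))\le C(1+t)^p\sigma_{i+m}(\Gamma(t)).\label{dsv}
\end{gather}
\end{lemma}

\begin{proof}
Since $|D(t)y|=\min_v|\Gamma(t)(y+Lv)|$, \eqref{dmon} follows from \eqref{gam}. The first inequality in \eqref{dsv} holds because $\Gamma-D$ has rank $m$.

For the second we may replace $L$ by a frame with the same range, and complete it to an orthogonal matrix $[L\ K]$. Write $\vol X:=\sqrt{\det X^\top X}$. At $t=j$,
$$
|\det\Gamma|=\vol(\Gamma L)\vol(DK),\qquad
\vol(\Gamma L)\ge\sigma_1(\Gamma)\cdots\sigma_m(\Gamma)\,|\det(N_j^\top L)| .
$$
As $DL=0$, we also have $\vol(DK)=\prod_{i\le q-m}\sigma_i(D)$. Hence
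$$
\prod_{i=1}^{q-m}\frac{\sigma_i(D(j))}{\sigma_{i+m}(\Gamma(j))}\le Cj^p .
$$
Every factor is at least one, so every factor is at most $Cj^p$. Non-integer times are covered by \eqref{gam} and \eqref{dmon}.
\end{proof}

The third lemma solves the pumping-and-damping equation.

\begin{lemma}\label{lem3}
Let $H(t)$ be a continuous matrix with $m$ columns, and $k>0$. The solution of
$$
\dot R=-kR(R^\top H^\top HR-I),\qquad R(0)=I_m,
$$
exists for all $t\ge0$ and is invertible. The matrix $G:=(RR^\top)^{-1}$ is given by
\begin{equation}\label{G}
G(t)=e^{-2kt}I+2k\int_0^te^{-2k(t-s)}H^\top(s)H(s)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
While it exists, $R$ is a fundamental matrix of a linear system, hence invertible. Differentiation gives $\dot G=-2kG+2kH^\top H$. The bound $G\ge e^{-2kt}I$ excludes finite escape.
\end{proof}

\subsection{Main result}

\begin{assumption}\label{ass1}
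The regressor $\psi$ is IE.
\end{assumption}

Let $J\in\rea^{m\times m}$ have ones on the superdiagonal and zeros elsewhere. We add to \eqref{gen} a reservoir $\nu(t)\in\rea^{m\times m}$, which holds the initial energy, and select
\begin{equation}\label{u}
\begin{gathered}
u_2=\nu^\top e_1-\gamma\mu^\top\psi,\qquad u_3=-k\tilde V,\qquad
\tilde V:=\mu^\top\mu+\nu^\top\nu-I_m,\\
\dot\nu=(J-aI)\nu+\nu u_3,\qquad\nu(0)=I_m .
\end{gathered}
\end{equation}
The first term of $u_2$ loads $\mu$ from the reservoir. The second turns $\mu$ towards the poorly excited directions, and $u_3$ restores the energy that is lost in doing so. The estimator is the ordinary gradient estimator for the new LRE,
\begin{equation}\label{est}
\dot{\hat\theta}=\gamma\psi(w-\psi^\top\hat\theta)+k\mu(z-\mu^\top\hat\theta).
\end{equation}
Its error is $\Xi(t)\tilde\theta(0)$, where $\dot\Xi=-(\gamma\psi\psi^\top+k\mu\mu^\top)\Xi$ and $\Xi(0)=I$. The scheme is polynomial and time invariant, and has $(m+1)(q+m)$ states.

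\begin{proposition}\label{pro3}
Let Assumption \ref{ass1} hold and fix $\gamma>0$. For almost every $a>3\ell$, and every $k\ge2(\ell+\bar\psi+a+1)$, the system \eqref{gen}, \eqref{u}, \eqref{est} has the following properties.
\begin{itemize}
\item[{\bf F1}] All states are bounded, $\|\tilde V\|\le\frac12$, and $|\tilde\theta|$ is non-increasing.
\item[{\bf F2}] For all $t\ge0$ and $i=1,\dots,q-m$,
$$
c\,\sigma_{i+m}(\Gamma(t))\le\sigma_i(\Xi(t))\le C(1+t)^p\,\sigma_{i+m}(\Gamma(t)).
$$
\item[{\bf F3}] $\hat\theta(t)\to\theta$ for every $\hat\theta(0)$ if and only if $\rank Q\le m$.
\end{itemize}
\end{proposition}

\begin{proof}
{\em Step 1: boundedness.} The matrix $Z:=\col(\mu,\nu)$ satisfies
$$
\dot Z=\mathcal AZ-kZ(Z^\top Z-I),\qquad
\mathcal A:=\begin{bmatrix}-\gamma\psi\psi^\top&\psi e_1^\top\\0&J-aI\end{bmatrix},
$$
and $\|\mathcal A\|\le k/2$. Therefore $Z=HR$, where $\dot H=\mathcal AH$, $H(0)=\col(0,I)$, and $R$ is given by Lemma \ref{lem3}. For $s\le t$,
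$$
e^{-k(t-s)}H^\top(t)H(t)\le H^\top(s)H(s)\le e^{k(t-s)}H^\top(t)H(t).
$$
Inserting this in \eqref{G}, and using $I=H^\top(0)H(0)$ in the first term, gives $\frac23H^\top H\le G\le2H^\top H$. Since $R^\top GR=I$, we get $\frac12I\le Z^\top Z\le\frac32I$. Together with $z=\mu^\top\theta$ and the equation of $\Xi$, this proves {\bf F1}.

{\em Step 2: choice of $a$.} Solving for $H$ gives $\mu=\Gamma LR$ and $\nu=e^{(J-aI)t}R$, where
\begin{equation}\label{omega}
L(t):=\int_0^t\Gamma^{-1}\psi\,\omega^\top ds,\qquad
\omega(s):=e^{-as}\col\Big(1,s,\dots,\frac{s^{m-1}}{(m-1)!}\Big).
\end{equation}
By \eqref{gam}, $L(t)$ has a limit $L_\infty$. Up to fixed nonzero factors, its columns are those of $W_f(a)$ for the analytic curve
$$
f(a):=\int_0^\infty e^{-as}\Gamma^{-1}(s)\psi(s)\,ds,\qquad a>\ell .
$$
The components of $f$ are linearly independent. Indeed, if $v^\top f\equiv0$, uniqueness of the Laplace transform gives $v^\top\Gamma^{-1}\psi=0$ a.e. Then $\frac d{dt}(v^\top\Gamma^{-1})=\gamma v^\top\Gamma^{-1}\psi\psi^\top=0$. Hence $v^\top\psi=0$ a.e., and $v=0$ by Assumption \ref{ass1}.

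Let $N_\infty$ be a frame of leading eigenvectors of $Q$. Neither $N_\infty$ nor the $N_j$ depend on $a$. By Lemma \ref{lem1}, almost every $a$ satisfies
\begin{equation}\label{good}
|\det(N_j^\top L_\infty)|\ge cj^{-p}\quad\forall j\ge1,\qquad\det(N_\infty^\top L_\infty)\ne0 .
\end{equation}
Fix such an $a>3\ell$, and define $P$ and $D$ as in Lemma \ref{lem2} from the matrix $L_\infty$.

{\em Step 3: alignment of $\mu$.} We have $LR=\Gamma^{-1}\mu$, and $L(t)$ tends to a matrix of rank $m$. So $\|R(t)\|\le Ce^{\ell t}$. Moreover $\|L(t)-L_\infty\|\le C(1+t)^{m-1}e^{-(a-\ell)t}$. Put $E:=(L-L_\infty)R$. Since $a>3\ell$,
$$
\mu=\Gamma L_\infty R+\Gamma E,\qquad\|E(t)\|+\|\nu(t)\|\le Ce^{-\ell t}.
$$
By Step 1, the matrix $\bar\mu:=\Gamma L_\infty R$ is bounded and satisfies $\bar\mu^\top\bar\mu\ge\frac13I$ for large $t$. Its range is $\ker P$, so $\bar\mu\bar\mu^\top\ge\frac13(I-P)$. As $\mu-\bar\mu\to0$, there is $t_0$ such that
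\begin{equation}\label{align}
\mu\mu^\top\ge\tfrac14I-\tfrac13P,\qquad t\ge t_0 .
\end{equation}

{\em Step 4: upper bound.} Define $Y:=P(0)\Gamma^{-1}\Xi$. From $P(0)L_\infty=0$ and $DL_\infty=0$ we get
\begin{equation}\label{Y}
\dot Y=-kP(0)E\mu^\top\Xi,\qquad D=DP(0),\qquad P\Xi=DY .
\end{equation}
Since $\|\Xi\|\le1$, $Y$ has a limit $Y_\infty$, and $\|Y(t)-Y_\infty\|\le Ce^{-\ell t}$. By \eqref{dmon}, for $s\le t$ and any $x$,
$$
|P(s)\Xi(s)x|\le e^{\ell(t-s)}\big(|D(t)Y_\infty x|+Ce^{-\ell t}|x|\big).
$$
On the other hand, \eqref{align} gives
$$
\frac d{ds}|\Xi x|^2\le-\frac k2|\Xi x|^2+k|P\Xi x|^2,\qquad s\ge t_0 .
$$
Integrating over $[t_0,t]$ and using $k/2>2\ell$ yields
$$
|\Xi(t)x|\le C\big(|D(t)Y_\infty x|+e^{-\ell t}|x|\big),
$$
which also holds for $t\le t_0$ after enlarging $C$. For $i\le q-m$ we have $\sigma_i(D(t))\ge e^{-\ell t}$, by \eqref{dsv} and \eqref{gam}. The min-max principle therefore gives
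\begin{equation}\label{upper}
\sigma_i(\Xi(t))\le C\sigma_i(D(t)),
\end{equation}
and \eqref{dsv} proves the upper bound in {\bf F2}.

{\em Step 5: lower bound.} Choose $t_1$ with $k\int_{t_1}^\infty\|E\|\|\mu\|ds\le\frac12$, and put $S:=\Xi^{-1}(t_1)\Gamma(t_1)$. Let $y\in\ran P(0)$. Then $Y(t_1)Sy=y$, and $|\Xi(s)Sy|\le|\Gamma(t_1)y|\le|y|$ for $s\ge t_1$. By \eqref{Y},
$$
|Y(t)Sy-y|\le\tfrac12|y|,\qquad t\ge t_1 .
$$
Thus $Y(t)S$ is invertible on $\ran P(0)$, and there is $B(t)$ with $\|B\|\le2$ and $YSB=P(0)$. It follows that $D=P\Xi SB$, so $\sigma_i(D)\le2\|S\|\sigma_i(\Xi)$ for $t\ge t_1$. On $[0,t_1]$ the singular values of $\Xi$ are bounded away from zero. With \eqref{dsv}, this completes {\bf F2}.

{\em Step 6: consistency.} If $\rank Q>m$, the lower bound in {\bf F2} shows that $\Xi\not\to0$. If $\rank Q\le m$, then $\ker N_\infty^\top\subset\ker Q$, and \eqref{good} gives
\begin{equation}\label{split}
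\rea^q=\ran L_\infty+\ker Q .
\end{equation}
The matrix $D(t)$ vanishes on the first subspace and tends to zero on the second. By \eqref{upper}, $\Xi\to0$.
\end{proof}

Propositions \ref{pro1} and \ref{pro3} immediately give exponential convergence under the conditions found in Proposition \ref{pro2}.

\begin{corollary}\label{cor1}
If $\psi$ is IE and PE$_m$, then for the tunings of Proposition \ref{pro3}
$$
|\tilde\theta(t)|\le C(1+t)^pe^{-\rho t}|\tilde\theta(0)| .
$$
\end{corollary}

The rate $\rho$ does not depend on how weakly the missing directions were excited. The bound is counted from $t=0$, and we do not claim that $\Omega$ is PE in this generality. It is PE in the vector version of the scenario of \cite{BOBetal}, in which the excitation dies out along fixed directions.

\begin{corollary}\label{cor2}
Let $\psi$ be IE. Suppose there is a constant orthogonal matrix $[K_1\ K_2]$, not necessarily known, such that $K_1$ has at most $m$ columns, $K_1^\top\psi\in\call_2$, and $K_2^\top\psi$ is PE. Then, for almost every $a>3\ell$ and for $k$ as in Proposition \ref{pro3}, the new regressor $[\psi\ \ \mu]$ is PE.
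\end{corollary}

\begin{proof}
Let $a$ satisfy \eqref{good}, and let $x(t)=\Gamma(t,s)x(s)$. Then $\int_s^\infty(\psi^\top x)^2dt\le|x(s)|^2/(2\gamma)$. By the Cauchy--Schwarz inequality $K_1^\top\dot x$ is integrable, and $\int_s^\infty|K_1^\top\dot x|dt\le\frac12|x(s)|$ if $s$ is large. The component $K_2^\top x$ obeys a uniformly exponentially stable system with an input in $\call_2$, so it tends to zero. Hence $\Gamma(t)$ has a limit $\Gamma_\infty$, and $\ran\Gamma_\infty=\ran K_1$.

By \eqref{split}, $\ran\Gamma_\infty L_\infty=\ran K_1$, and so $P(t)K_1\to0$. Then \eqref{align} gives $K_1^\top\mu\mu^\top K_1\ge\frac15I$ for large $t$. Let $T,\delta$ be the PE constants of $K_2^\top\psi$. For a unit vector $x=K_1x_1+K_2x_2$ we obtain, as $t\to\infty$,
$$
\|\psi^\top x\|_{\call_2[t,t+T]}\ge\sqrt\delta\,|x_2|-o(1),\qquad
|\mu^\top(t)x|\ge\frac{|x_1|}{\sqrt5}-2|x_2| .
$$
Use the first bound if $|x_2|\ge\frac1{10}$ and the second otherwise. This gives the PE inequality for all large $t$, and a longer window gives it for all $t$.
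\end{proof}

\begin{remark}
The selection \eqref{u} does not extend the scalar selection of \cite[Proposition 3]{BOBetal}, which can fail for weak regressors. In the notation of that paper, take $\beta=0.4$, $\alpha=1$ and $\Delta=0.4e^{-t}$. Then $|\dot\Phi_{11}|\le\Delta(1-\Phi_{11}^2)^{1/2}$, so $\Phi_{11}\ge\cos0.4>\sqrt{2\beta}$. The function $V=\frac12(\Phi_{11}^2+\Phi_{21}^2)-\beta$ stays away from zero, and $\dot V=-\Phi_{21}^2V$ forces $\Phi_{21}\in\call_2$. Corollary 1 of the arXiv version of \cite{BOBetal} therefore needs an additional hypothesis. It is not used here.
\end{remark}

\subsection{Robustness}

Suppose now that $w=\psi^\top\theta+\eta$ with a bounded perturbation $\eta$, and put $\epsilon:=z-\mu^\top\theta$. For the selection \eqref{u},
$$
\epsilon(t)=R^\top(t)\int_0^t(\omega-\gamma L^\top\Gamma^\top\psi)\,\eta\,ds .
$$
The integral is bounded if $\eta\in\call_2$, because $\Gamma^\top\psi\in\call_2$. By Step 3, $\|R\|$ is comparable to $1/\sigma_m(\Gamma L_\infty)$. It is bounded if $\rank Q\ge m$, but it grows exponentially if $\psi$ is PE$_{m-1}$. So \eqref{u} can amplify noise exponentially when $m$ is larger than needed.

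This is avoided by moving the pumping-and-damping from the generator to the adaptation gain. Take $u_2=\omega$ from \eqref{omega} and $u_3=0$ in \eqref{gen}, and use
\begin{equation}\label{rob}
\begin{aligned}
\dot U&=-\gamma\psi\psi^\top U-kU(U^\top\mu\mu^\top U-I_m),\qquad U(0)=U_0,\\
\dot{\hat\theta}&=\gamma\psi(w-\psi^\top\hat\theta)+2kUU^\top\mu\,(z-\mu^\top\hat\theta).
\end{aligned}
\end{equation}
Here $U_0:=W_g(a_0)$ with $g(a_0):=\col(1,a_0,\dots,a_0^{q-1})$. This is a Kalman--Bucy filter of rank $m$ with forgetting (cf. \cite{BONSEP,TRAetal}), fed by the generated output $z$. It has $(2m+1)q+2m$ states, including those that produce $\omega$.

Let $x_\eta$ be the response of the plain estimator \eqref{gra} to the noise, that is, $\dot x_\eta=\gamma\psi(\eta-\psi^\top x_\eta)$ with $x_\eta(0)=0$. Since $\frac d{dt}|x_\eta|^2\le\gamma\eta^2/2$, it grows at most like $\sqrt t$.

\begin{proposition}\label{pro4}
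Let Assumption \ref{ass1} hold and let $k>\ell$. For almost every $a_0\in\rea$ and, given $a_0$, for almost every $a>0$, the estimator \eqref{rob} satisfies
$$
|\tilde\theta(t)|\le C(1+t)^p\big[\sigma_{m+1}(\Gamma(t))\,|\tilde\theta(0)|+\bar\eta(t)\big],\qquad
\bar\eta(t):=\sup_{s\le t}\big(|\eta(s)|+|x_\eta(s)|\big).
$$
If $\psi$ is as in Corollary \ref{cor2} and $K_1$ has exactly $m$ columns, one can take $p=0$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem3} with $H:=\mu^\top\Gamma U_0$, so that $U=\Gamma U_0R$. Put $x:=\tilde\theta(0)$ and $r:=\mu^\top(\Gamma x+x_\eta)-\epsilon$. Substitution shows that
$$
\tilde\theta=\Gamma(x+U_0\hat v)+x_\eta,\qquad
\dot{\hat v}=-2kG^{-1}H^\top(H\hat v+r),\qquad\hat v(0)=0 .
$$
Hence $\frac d{dt}(G\hat v)=-2kG\hat v-2kH^\top r$. After integration, this is the normal equation of the cost
$$
\mathcal J_t(v):=e^{-2kt}|v|^2+2k\int_0^te^{-2k(t-s)}|H(s)v+r(s)|^2ds .
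$$
Consequently, for every $v$,
\begin{equation}\label{ls}
(v-\hat v)^\top G(v-\hat v)=\mathcal J_t(v)-\mathcal J_t(\hat v)\le\mathcal J_t(v).
\end{equation}

By Lemma \ref{lem1}, for almost every $a_0$ Lemma \ref{lem2} applies with $L=U_0$. Choose $v$ such that $\Gamma(t)(x+U_0v)=D(t)x$. The signal $\mu$ is bounded and $|\epsilon(s)|=|\int_0^s\omega\eta\,d\tau|\le C\bar\eta(t)$ for $s\le t$. So \eqref{gam} gives
$$
|H(s)v+r(s)|\le C\big(e^{\ell(t-s)}|D(t)x|+\bar\eta(t)\big),\qquad
|v|\le C\big(|x|+e^{\ell t}|D(t)x|\big).
$$
Since $k>\ell$ and $\|D(t)\|\ge e^{-\ell t}$,
\begin{equation}\label{cost}
\mathcal J_t(v)^{1/2}\le C\big(\|D(t)\|\,|x|+\bar\eta(t)\big).
\end{equation}

It remains to bound $G$ from below. The matrix $\mu(t)$ converges exponentially to a limit $\mu_\infty$. Up to fixed nonzero factors, its columns are those of $W_f(a)$, where $f$ is now the Laplace transform of $\psi$. The components of $f$ are independent by Assumption \ref{ass1}. The subspaces $\ran\Gamma(j)U_0$ do not depend on $a$. By Lemma \ref{lem1}, for almost every $a$,
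$$
|\mu_\infty^\top y|\ge\kappa_j|y|\quad\forall y\in\ran\Gamma(j)U_0,\qquad\kappa_j:=cj^{-p}.
$$
We have $\|\Gamma(s,j)-I\|\le\ell(s-j)$. Let $h_j\le1$ be a sufficiently small fixed multiple of $\kappa_j$. Then, for large $j$ and all $v'\in\rea^m$,
$$
|H(s)v'|\ge\tfrac12\kappa_j|\Gamma(j)U_0v'|,\qquad s\in[j,j+h_j].
$$
For $t\in[j+1,j+2]$, keep only this interval in \eqref{G} and use \eqref{gam}. This gives
\begin{equation}\label{Glow}
|\Gamma(t)U_0v'|^2\le C(1+t)^{3p}\,v'^\top G(t)v' .
\end{equation}
For bounded $t$ the same inequality follows from $G\ge e^{-2kt}I$.

Finally, $\tilde\theta(t)=D(t)x+\Gamma(t)U_0(\hat v-v)+x_\eta(t)$, and the claim follows from \eqref{ls}--\eqref{Glow} and \eqref{dsv}. In the last case of the statement, $\Gamma(t)$ tends to a matrix $\Gamma_\infty$ of rank $m$, and $\Gamma_\infty U_0$ has rank $m$ for almost every $a_0$. Both sequences of subspaces used above then converge, so Lemma \ref{lem1} gives $p=0$.
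\end{proof}

\section{The Number of States That Is Needed}
\label{sec5}

We now leave the class of generators. An {\em estimator of order $n$} is a system
$$
\dot\chi=F(t,\chi,\psi,w),\qquad\chi(0)=\chi_0\in\rea^n,\qquad\hat\theta=h(t,\chi,\psi,w),
$$
where $F$ is $C^1$, $h$ is arbitrary, and solutions exist for all $t\ge0$. It {\em solves} the problem $(\psi,\theta)$ if $\hat\theta(t)\to\theta$ when $w=\psi^\top\theta$. The next proof counts dimensions, in the spirit of the communication and memory bounds of \cite{ABE,DKS}.

\begin{proposition}\label{pro5}
\leavevmode
\begin{itemize}
\item[{\bf L1}] There is a family of problems with IE and PE$_m$ regressors, parameterized by an open subset of a Euclidean space, such that every estimator that solves almost all of them has order $n\ge m(q+1-m)$.
\item[{\bf L2}] Every estimator that solves all problems with IE and PE$_1$ regressors has order $n\ge\lfloor(q+1)^2/4\rfloor$.
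\end{itemize}
\end{proposition}

\begin{proof}
By scaling we may take $\bar\psi=2$. The parameters of the family are $B\in\rea^{m\times(q-m)}$ with $\|B\|<1$, $b\in\rea^m$ and $v\in\rea^{q-m}$. Put $\theta=\col(Bv+b,v)$. On $[i-1,i)$, for $i=1,\dots,m$, let $\psi=\col(e_i,-B^\top e_i)$, so that $w=b_i$. For $t\ge m$, let $\psi$ cycle through the last $q-m$ unit vectors, spending unit time on each. This regressor is IE and PE$_m$. The state $\chi(m)=:X(B,b)$ is a $C^1$ function of $m(q+1-m)$ variables, and the later data depend only on $v$.

If $n<m(q+1-m)$, then $X$ is not injective on any set of full measure. Indeed, near a point where its Jacobian has maximal rank, the constant rank theorem gives $C^1$ coordinates in which $X$ does not depend on the last one. By Fubini's theorem, a set of full measure contains two points that differ only in that coordinate.

Suppose that almost all problems of the family are solved. Then, for $(B,b)$ in a set of full measure, the problem is solved for almost every $v$. Two such pairs with $X(B,b)=X(B',b')$ produce the same estimate for $t\ge m$. Hence $Bv+b=B'v+b'$ for almost every $v$, and the pairs coincide. So $X$ is injective on a set of full measure, which proves {\bf L1}.

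For {\bf L2}, take $m=\lfloor(q+1)/2\rfloor$ in this construction, so that $m(q+1-m)=\lfloor(q+1)^2/4\rfloor$. If $n$ is smaller, there are distinct pairs with $X(B,b)=X(B',b')$. Choose $v$ such that the corresponding parameters $\theta$ and $\theta'$ differ. For $t\ge m$, let both regressors cycle instead through an orthonormal basis of $(\theta-\theta')^\perp$. Both are then PE$_1$. Both are IE, because $\theta-\theta'=\col(d,0)$ with $d\ne0$, and $\psi^\top(\theta-\theta')=d_i$ on $[i-1,i)$. The two problems give the same state at time $m$ and the same data afterwards, so one of them is not solved.
\end{proof}

By Corollary \ref{cor1} and Fubini's theorem, for almost every $a$ the scheme of Proposition \ref{pro3}, with $k$ at its lower limit, solves almost all problems of the family in {\bf L1}. Since PE$_j$ implies PE$_m$ for $j\le m$, it also does so for the families with smaller indices. Any estimator with this property has order at least $\max_{j\le m}j(q+1-j)\ge mq/4$. The order $(m+1)(q+m)$ is thus optimal up to an absolute constant, and the ratio of the two bounds tends to $(m+1)/m$ as $q\to\infty$.

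Claim {\bf L2} shows that the words ``almost every'' cannot be removed. For instance, if $m=1$ and $q\ge8$, then for each tuning some IE and PE$_1$ regressor defeats the scheme, and the same holds for any other estimator with $2q+2$ states.

\section{Examples}
\label{sec6}

{\em A large regression with few missing directions.} Let $\psi=\col(x,v)$, where $x(t)\in\rea^{q-m}$ is bounded and PE, and $v(t)\in\rea^m$ is bounded. By eigenvalue interlacing, $\psi$ is PE$_m$. A typical case is an input given by a scheduled feedback $v=K(t)x$, after an initial probing phase that ensures IE. The missing directions move with $K(t)$, and Corollary \ref{cor1} applies without knowledge of $K$. For $q=1000$ and $m=1$ the scheme has $2002$ states, whereas least squares has $q(q+3)/2=501\,500$.

{\em A rotating regressor.} Let $\psi=\col(\cos\varphi,\sin\varphi)$ and $m=1$. In the basis $(\psi,\psi^\perp)$ the error of \eqref{gra} obeys
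$$
\dot x_1=-\gamma x_1+\dot\varphi x_2,\qquad\dot x_2=-\dot\varphi x_1,
$$
and $\sigma_1(\Gamma)\sigma_2(\Gamma)=e^{-\gamma t}$.

If $\varphi=\varepsilon t$ with $0<2\varepsilon<\gamma$, the regressor is PE and the two modes have rates $\frac12(\gamma\mp\sqrt{\gamma^2-4\varepsilon^2})$. For small $\varepsilon$, \eqref{gra} converges at a rate close to $\varepsilon^2/\gamma$. By {\bf F2}, for almost every tuning one virtual state raises the noise-free rate to nearly $\gamma$.

If $\varphi=\ln(1+t)$, no fixed direction is persistently excited. Since $\dot\varphi\in\call_2$, a solution that starts on the $x_2$-axis at a late time does not tend to zero, by the estimate that opens the proof of Corollary \ref{cor2}. Hence $\sigma_1(\Gamma)\not\to0$, and \eqref{gra} is inconsistent for every gain. However $\sigma_2(\Gamma(t))\le Ce^{-\gamma t}$, so for almost every tuning the error of \eqref{est} is at most $C(1+t)^pe^{-\gamma t}|\tilde\theta(0)|$.

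\section{Conclusions and Future Research}
\label{sec7}

A virtual state of the regressor generator is worth one direction of excitation. No bounded choice of the free signals restores PE in more directions. Under IE, and for almost every tuning, the pumping-and-damping choice \eqref{u} removes one mode of the gradient estimator per virtual state. The cost of dispensing with PE is then proportional to $q$ times the number of missing directions.

Three problems remain open. The exceptional tunings depend on the regressor, so our results do not cover adaptive control loops, where the regressor depends on the tuning. The number $m$ is fixed in advance, and it would be useful to adjust it on-line. Finally, we do not know whether one scheme with $O(mq)$ states can combine the boundedness and monotonicity of Proposition \ref{pro3} with the noise bound of Proposition \ref{pro4}.

\end{document}
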